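# Minimax rates for the cure fraction under dependent censoring, with Weibull or log-logistic margins and an unspecified smooth copula

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a survival time with a cure fraction that is right censored by a dependent censoring time. Delhelle and Van Keilegom identified this model with parametric margins and a parametric copula, and estimated it by maximum likelihood. We determine how much is lost when the copula family is given up. The margins are Weibull or log-logistic, and the latency is truncated at a known cure threshold. The copula is only assumed to have a density of Hölder smoothness $s\ge0$ near the origin. For every $s$, and every ratio $r$ of the latency shape to the censoring shape, we find the exact minimax rate for the cure fraction. If $s\le 1-1/r$, the cure fraction is not identified, even among copulas arbitrarily close to independence. Otherwise the rate is an explicit power of $n$, always slower than $n^{-1/2}$, and it is attained by an estimator that uses $s$ but not the shapes. For equal shapes the rate is $n^{-s/(2s+3)}$. The exponent is discontinuous at each integer $r\ge2$ with $s>4r-1$.

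## 1 Introduction

In a study of the time until relapse or death, follow-up often ends before the event takes place. When patients withdraw because of their state of health, this *censoring* depends on the event time. Tsiatis [13] showed that the data alone cannot then reveal the law of the event time. One remedy is to treat the copula of the two times as known, as in Zheng and Klein [15] and Rivest and Wells [11]. Czado and Van Keilegom [2] found that parametric margins allow the copula parameter to be unknown. Jimenez and Laverny [8] recently extended this to a nonparametric class of Archimedean copulas, and Tedesco [12] identified an Archimedean copula by means of an excluded covariate. A key step in [2] and [8] is that the leading behaviour of each marginal density at an end of the time axis determines all its parameters.

This step can fail in *cure models*, where some subjects never experience the event. Suppose that the event time of the uncured subjects is Weibull. The leading term of the density at zero then reveals only a combination of the scale and the probability of being uncured. Separating the two requires the next term, and the dependence also contributes to that term.

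Early work combining the two features includes Li et al. [9], where the copula is known, and Othus et al. [10], where covariates are needed. Delhelle and Van Keilegom [4] need neither. They truncate the event time of the uncured at a cure threshold, and use the parametric form of the copula beyond that threshold to identify the cure fraction. Under regularity conditions their estimator converges at rate $n^{-1/2}$. Delhelle, El Ghouch and Van Keilegom [3] remove the truncation for log-normal margins, and for Weibull margins with suitable covariates. Their copula remains parametric.

The simulations in [4] show little bias in the cure fraction under a wrong copula family. This raises the question of how much of the theory survives with no family at all. To our knowledge, no lower bounds or rates are available for this problem. We solve it for Weibull and log-logistic margins, a known cure threshold, and copula densities that are bounded or Hölder smooth near the origin.

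Several of our tools have precedents. Changing a joint law while keeping its observable part fixed is the theme of Crowder [1]. Identification of competing risks near time zero appears in Heckman and Honoré [6]. Hall and Welsh [5] and Ishwaran [7] obtained slow optimal rates for other parameters that are identified at a boundary. Our lower bound ends with Le Cam's two-point argument [14].

Section 2 sets out the model. Section 3 locates the point at which identification fails, and Section 4 contains the main results, a lower bound and a matching upper bound. Section 5 evaluates the rates in some examples, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2 The model

Let $T$ be the survival time and $C$ the censoring time. We observe $Y=\min(T,C)$ and $\Delta=\mathrm I(T\le C)$. The incidence is $p=\mathrm P(T<\infty)\in(0,1)$, so the cure fraction is $1-p$. As in [4],
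$$F_T=pF_U,\qquad \mathrm P(T\le t,\,C\le t')=\mathcal C\{F_T(t),F_C(t')\},$$
where $\mathcal C$ is a copula and the latency $U$ has support $[0,\tau]$, with $\tau<\infty$ known. The margins are
$$F_U(y)=\frac{G_U(\lambda y^k)}{G_U(\lambda\tau^k)}\quad(y\le\tau),\qquad F_C(y)=G_C(\mu y^m),$$
with unknown $\lambda,k,\mu,m>0$.

The functions $G_U$ and $G_C$ are known, infinitely differentiable distribution functions on $[0,\infty)$. Both satisfy $G(0)=0$, $G'(0)=1$ and $G'>0$, and we assume $G_U''<0$ on $[0,\infty)$. The choice $G(z)=1-e^{-z}$ gives the Weibull family, and $G(z)=z/(1+z)$ gives the log-logistic family. We call $r=k/m$ the *shape ratio*.

Put $\beta=G_U(\lambda\tau^k)/p$, $a=\lambda/\beta$ and $b=G_U''(0)/2$. Then, for $y\le\tau$,
$$F_T(y)=R(ay^k,\beta),\qquad R(x,\beta)=\frac{G_U(\beta x)}{\beta}=x+b\beta x^2+O(x^3).\tag{2.1}$$
In particular $p=R(a\tau^k,\beta)$. The parameter $\vartheta=(a,k,\beta,\mu,m)$ ranges over the open set $\Theta\subset(0,\infty)^5$ on which $p<1$. We write $\vartheta_\delta$ for $\vartheta$ with $\beta$ replaced by $\beta+\delta$, and $p_\delta$ for the corresponding incidence. Strict concavity of $G_U$ gives $\partial_\beta R<0$ for $x>0$, so $p-p_\delta\asymp\delta$ as $\delta\downarrow0$.

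Next we describe the copulas. For a function $f$ on a square, let $\|f\|_0=\sup|f|$. For $s>0$ and $q=\lceil s\rceil-1$, let $\|f\|_s$ be the maximum of the sup norms of the derivatives of order at most $q$ and the $(s-q)$-Hölder constants of the derivatives of order $q$. The class $\mathcal H(s,L)$ consists of the copulas that have a density $c$ on $[0,1/2]^2$ with $\|c\|_s\le L$ there. Nothing is assumed on the rest of the unit square. Let $\mathcal H(s)=\bigcup_L\mathcal H(s,L)$. Among the families used in [4], the Frank, Joe and Clayton(180) copulas belong to every $\mathcal H(s)$.

We call a copula *regular* if it has a positive, infinitely differentiable density on all of $[0,1]^2$. The independence and Frank copulas are regular.

Finally, write $u=F_T(y)$, $v=F_C(y)$ and $H_j(y)=\mathrm P(Y\le y,\Delta=j)$. As long as the copula has a density on $[0,u]\times[0,v]$, the densities of $H_1$ and $H_0$ are
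$$f_1(y)=u'\Big\{1-\int_0^v c(u,z)\,dz\Big\},\qquad f_0(y)=v'\Big\{1-\int_0^u c(w,v)\,dw\Big\}.\tag{2.2}$$

## 3 Identifiability

Since $H_1(y)\sim ay^k$ and $H_0(y)\sim\mu y^m$ as $y\to0$, the parameters $a,k,\mu,m$ are identified in every class $\mathcal H(s)$. The difficulty lies in $\beta$, or equivalently in $p$.

**Theorem 3.1 (Identification threshold).** *Let $s\ge0$, and let $\vartheta\in\Theta$ have shape ratio $r$.*

*(a) Suppose that $s\le1-1/r$, and let $\mathcal C_0$ be a regular copula with density $c_0$. For every small $\delta>0$ there is a copula $\mathcal C_\delta$ such that $(\vartheta_\delta,\mathcal C_\delta)$ and $(\vartheta,\mathcal C_0)$ give the same law of $(Y,\Delta)$. Its density satisfies $\|c_\delta-c_0\|_s=O(\delta)$ on $[0,1]^2$. Hence $p$ is not identified.*

*(b) Suppose that $s>1-1/r$. If $(\vartheta,\mathcal C)$ and $(\tilde\vartheta,\tilde{\mathcal C})$ in $\Theta\times\mathcal H(s)$ give the same law of $(Y,\Delta)$, then $\vartheta=\tilde\vartheta$.*

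Note that the copulas in (a) have bounded densities, so they satisfy the limit conditions (3.4) and (3.5) of [4]. Condition (3.6) of that paper, which concerns times beyond the cure threshold, therefore cannot be dropped from its Theorem 3.1.

Part (b) uses the censored and uncensored observations together. From (2.2) and $F_Y=u+v-\mathcal C(u,v)$ we obtain, for small $y$,
$$F_Y-\frac{v}{v'}f_0=u-Q_0,\qquad F_Y-\frac{u}{u'}f_1=v-Q_1,\tag{3.1}$$
where
$$Q_0=\int_0^u\!\!\int_0^v\{c(w,z)-c(w,v)\}\,dz\,dw,\qquad Q_1=\int_0^u\!\!\int_0^v\{c(w,z)-c(u,z)\}\,dz\,dw .$$
Only increments of $c$ appear here. When $s>1-1/r$, one of these two remainders is of smaller order than the term $b\beta a^2y^{2k}$ in (2.1).

The quadratic term in (2.1) is essential. The next example shows that part (b) does not extend to the Gamma margins also considered in [4], whatever the smoothness.

**Theorem 3.2 (An infinitely smooth counterexample).** *Let $U$ have a truncated Gamma law and $C$ a Gamma law, both with shape $1/2$. Equivalently, let $k=m=1/2$ and $G_U(z)=G_C(z)=\operatorname{erf}(\sqrt\pi z/2)$, for which $G_U''(0)=0$. For every regular $\mathcal C_0$, the conclusion of Theorem 3.1(a) holds for all $s$ simultaneously, with regular copulas $\mathcal C_\delta$.*

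## 4 Parameter estimation

Let $(Y_i,\Delta_i)$, $i=1,\dots,n$, be an i.i.d. sample. For $s\ge0$ with $s>1-1/r$, define $\rho_1$ by the following table.

| | $s\le1$ | $s\ge1$ |
|---|---|---|
| $r\le1$ | $\dfrac{1+s-r}{2+2s+r}$ | $\dfrac{2+(s-2)r}{4+(2s-1)r}$ |
| $r\ge1$ | $\dfrac{1-(1-s)r}{1+2(1+s)r}$ | $\dfrac{s}{2s+4r-1}$ |

Let $\rho_2=(1+s-r)/(2+2s+r)$. The optimal exponent is
$$\rho=\rho(r,s)=\begin{cases}\rho_2&\text{if } r>1,\ r\text{ is not an integer and } s>4r-1,\\ \rho_1&\text{otherwise.}\end{cases}\tag{4.1}$$
In all cases $0<\rho<1/2$.

**Theorem 4.1 (Lower bound).** *Let $\vartheta\in\Theta$ and $s\ge0$ satisfy $s>1-1/r$. Let $\mathcal C_0$ be regular and let $\epsilon>0$. There is $\zeta>0$ such that, for all large $n$ and every estimator $\hat p$,*
$$\sup\ \mathrm P_{\vartheta_\delta,\mathcal C}\big(|\hat p-p_\delta|\ge\zeta n^{-\rho}\big)\ge\frac14 .$$
*The supremum is over $\delta\in[0,\epsilon]$ and copulas whose density satisfies $\|c-c_0\|_s\le\epsilon$ on $[0,1]^2$.*

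Note that this bound holds even if $F_C$, $a$ and $k$ are known, and the copula is known to lie in an arbitrarily small neighbourhood of a given Frank copula.

We attain the bound by minimum distance. Let $K\subset\Theta$ be compact, and put $\mathcal A=K\times\mathcal H(s,L)$. For a candidate $\alpha\in\mathcal A$ with shapes $(k,m)$, let $\nu=\min(k,m)$, $\bar\nu=\max(k,m)$ and
$$\gamma_1=k+m+\min(s,1)\,\bar\nu+(s-1)_+\,\nu,\qquad \gamma_2=k+m+s\nu .$$
The candidate is compared with the data on three time scales,
$$t_0=\tau,\qquad t_1=n^{-1/(2\gamma_1-\nu)},\qquad t_2=n^{-1/(2\gamma_2-\bar\nu)} .$$
With $\hat H_j$ the empirical version of $H_j$, define
$$J_n(\alpha)=\sqrt n\,\max_{i=0,1,2}\ \sup_{y\le\min(t_i,\tau)}\Big\{t_i^{-k/2}|\hat H_1(y)-H_{1,\alpha}(y)|+t_i^{-m/2}|\hat H_0(y)-H_{0,\alpha}(y)|\Big\}.$$
Fix a sequence in $\mathcal A$ that is dense for the distance $|\vartheta-\tilde\vartheta|+\sum_j\sup_{[0,\tau]}|H_j-\tilde H_j|$. The estimator $\hat\alpha$ is its first member at which $J_n$ is within 1 of the infimum over the sequence.

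**Theorem 4.2 (Upper bound).** *Let $s\ge0$, and fix shapes $(k,m)$ with $s>1-1/r$. Uniformly over the models in $\mathcal A$ with these shapes,*
$$|\hat a-a|+|\hat k-k|+|\hat\beta-\beta|=O_{\mathrm P}(n^{-\rho}).$$
*The same rate holds for the plug-in estimator of $p$, and for that of $F_T$ in the sup norm.*

Suppose that $L>1$ and that $K$ has an interior point with shapes $(k,m)$. Taking $\mathcal C_0$ to be the independence copula, the two theorems show that $n^{-\rho}$ is the exact minimax rate for the cure fraction at these shapes.

The role of the integers in (4.1) can be seen in (2.2). The parameter $\beta$ enters $f_1$ at relative order $y^k$, while a smooth copula contributes terms of orders $y^m,y^{2m},\dots$. These can be told apart unless $k$ is a multiple of $m$. In that case $\beta$ has to be recovered through (3.1), which is the slower route when $r>1$ and $s>4r-1$.

## 5 Illustration

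The table below gives $\rho$ in a few cases.

| | $s=0$ | $s=1/2$ | $s=1$ | $s=2$ |
|---|---|---|---|---|
| $r=1/2$ | $1/5$ | $2/7$ | $1/3$ | $4/11$ |
| $r=1$ | not identified | $1/8$ | $1/5$ | $2/7$ |
| $r=2$ | not identified | not identified | $1/9$ | $2/11$ |

The truncated simulation design of [4] has $k=m=1$, so it belongs to the middle row. A bounded copula density does not identify the cure fraction there, and a Lipschitz density gives the rate $n^{-1/5}$.

The breast cancer data of [4] are more favourable, because early censoring is rare. Their fit with a Joe copula and Weibull margins has shapes $1.46$ and $3.21$. At these values a Lipschitz density gives $\rho\approx0.35$.

As an example of the discontinuity, $\rho(2,10)=10/27$, whereas $\rho(r,10)\to3/8$ as $r\to2$ with $r\ne2$.

## 6 Discussion and future research

For the margins studied here, the parametric copula of [4] plays two roles. For identifying the cure fraction, it can be replaced by a Hölder condition of order $s>1-1/r$, and by none of lower order. For estimation at rate $n^{-1/2}$, no Hölder condition of finite order can replace it.

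The results also apply to a non-truncated latency when follow-up ends at a fixed time $\tau$. Formula (2.1) then holds on $[0,\tau]$ with $p=1/\beta$. Our lower bounds separate values of $\beta$, and our estimator uses only the observations in $[0,\tau]$.

Some limitations remain. The estimator is a theoretical device that requires $s$, $L$ and correctly specified margins. The constants in Theorem 4.2 depend on $(k,m)$. The upper bound excludes densities that are unbounded at the origin, such as those of the Gumbel copula, the non-rotated Clayton copula and the Gaussian copula with positive correlation. Rates for such classes, and for Gamma margins of general shape, are left open.

## Appendix: Proofs

We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $\nabla^j$ for any partial derivative of order $j$.

### A.1 Counterexamples and lower bound

In this part, constants do not depend on $\delta$ or on the cut-off levels $\eta,\eta'$.

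**Lemma A.1.** *Let $f$ be smooth on $(0,1)^2$, and let $\varrho$ be a constant in $(0,1]$ or one of the two coordinates. If $|\nabla^jf|\le B\varrho^{s-j}$ for $0\le j\le\lceil s\rceil$, then $\|f\|_s\lesssim B$.*

*Proof.* The case $s=0$ is trivial. Otherwise, the derivatives of order at most $q=\lceil s\rceil-1$ are bounded by $B$. Take two points at distance $h$, and let $\varrho_*$ be the larger of their values of $\varrho$. If $h\le\varrho_*/2$, the mean value theorem bounds the increment of $\nabla^qf$ by a multiple of $B\varrho_*^{s-q-1}h$. If $h>\varrho_*/2$, the increment is at most $2B\varrho_*^{s-q}$. Both bounds are $\lesssim Bh^{s-q}$. In particular $f$ extends to the closed square. ∎

**The basic perturbation.** Let $u_\delta(y)$ be $F_T(y)$ under $\vartheta_\delta$, and fix $p<p'<p''<\min(1,1/\beta)$. For small $\delta\ge0$, the map $R(\cdot,\beta+\delta)$ has an inverse $X_\delta$ on $[0,p'']$. The function $\Phi_\delta(w)=R\{X_\delta(w),\beta\}$ is smooth in $(\delta,w)$, and
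$$\Phi_\delta(u_\delta)=u,\qquad\Phi_0(w)=w,\qquad\Phi_\delta(0)=0,\qquad\Phi_\delta'(0)=1 .$$
Let $E(w)$ be $w-\Phi_\delta(w)$ times a fixed smooth function that equals 1 on $[0,p']$ and vanishes near $[p'',1]$. By Taylor's formula, $E$ is $\delta w^2$ times a smooth function of $(\delta,w)$. Hence
$$N(w,v):=\mathcal C_0\{w-E(w),v\}-\mathcal C_0(w,v)+E(w)=\delta w^2N_0(\delta,w,v)\tag{A.1}$$
with $N_0$ smooth. The function $N$ vanishes on three sides of the unit square, but $N(w,0)=E(w)$. Our constructions repair this fourth side.

Let $D$ be continuous on $[0,1]^2$, zero on the boundary and smooth inside. If $d=\partial_w\partial_vD$ satisfies $\sup|d|<\min c_0$, then $\mathcal C_0+D$ is a copula with density $c_0+d$. Let $f_j$ and $\tilde f_j$ be the densities (2.2) under $(\vartheta,\mathcal C_0)$ and $(\vartheta_\delta,\mathcal C_0+D)$. For $w\le p'$ we have
$$(\mathcal C_0+N)(w,v)=\mathcal C_0\{\Phi_\delta(w),v\}+w-\Phi_\delta(w).$$
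The chain rule therefore gives
$$\tilde f_1-f_1=u_\delta'\,\partial_w(N-D),\qquad\tilde f_0-f_0=v'\,\partial_v(N-D),\tag{A.2}$$
where the partial derivatives are evaluated on the *path* $y\mapsto(u_\delta(y),v(y))$.

For small $y$ we have $f_1\gtrsim u_\delta'$ and $f_0\gtrsim v'$. So if (A.2) vanishes outside a small neighbourhood of $y=0$, the chi-square divergence between the two laws satisfies
$$\chi^2\lesssim\int\{\partial_w(N-D)\}^2\,dw+\int\{\partial_v(N-D)\}^2\,dv,\tag{A.3}$$
with both integrals taken along the path.

The path consists of the graph of
$$\Gamma(w)=G_C\big[\mu\{X_\delta(w)/a\}^{1/r}\big]$$
over $(0,p_\delta]$, followed by the vertical segment $\{p_\delta\}\times[F_C(\tau),1)$. On $(0,p'']$ we have $\Gamma(w)\asymp w^{1/r}$ and $|\Gamma^{(j)}(w)|\lesssim w^{1/r-j}$. Fix $\kappa>0$ such that $\Gamma(w)\ge3\kappa w^{1/r}$ and $F_C(\tau)\ge3\kappa$, and set
$$\ell(w)=\kappa w^{1/r}\quad\text{if }s\le1,\qquad\ell(w)=\kappa w\quad\text{if }s>1 .$$
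Let $\omega$ be a smooth function with values in $[0,1]$, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. We use the convention $\omega(v/0)=1$.

**A cut-off for $r\ge1$.** Let $\sigma=1-(1-s)r$ if $s\le1$, and $\sigma=s$ if $s>1$. For small $\eta\ge0$ define
$$D_1(w,v)=N(w,v)\,\omega\{v/\ell(w)\}\,\omega(v/\eta),\qquad D_1(0,v)=0 .$$
This function vanishes on the boundary of the square. Since $v\ge3\ell(w)$ on the path, $D_1=N\omega(v/\eta)$ near every point of the path. We claim that $d_1=\partial_w\partial_vD_1$ satisfies
$$\|d_1\|_s\lesssim\delta\quad\text{if }\sigma\le0,\qquad\|d_1\|_s\lesssim\delta\eta^{-\sigma}\quad\text{if }\sigma>0\text{ and }\eta>0 .\tag{A.4}$$

Suppose first that $s\le1$. Leibniz's rule gives $|\partial_w^i\partial_v^jD_1|\lesssim\delta w^{2-i}v^{-j}$. On the support of $D_1$ we have $v\ge\eta$ and $w\lesssim v^r\le v$. Hence
$$|\nabla^jd_1|\lesssim\delta w^{1-j}/v\lesssim\delta v^{-\sigma}w^{s-j},$$
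and Lemma A.1 with $\varrho=w$ gives (A.4).

Suppose next that $s>1$, and put $h=\max(w,\eta)$. Wherever the product of the two cut-offs is not locally constant, we have $v\asymp h$. Where moreover the first cut-off varies, we also have $w\asymp h$. So the derivatives of order $j$ of the product are $O(h^{-j})$. By (A.1), $|\nabla^jN|\lesssim\delta h^{2-j}$. Thus $|\nabla^jd_1|\lesssim\delta h^{-j}\le\delta\eta^{-j}$, and Lemma A.1 with $\varrho=\eta$ gives (A.4).

**Proof of Theorem 3.1(a).** The condition $s\le1-1/r$ implies $r\ge1$ and $\sigma\le0$. Take $\eta=0$ and $\mathcal C_\delta=\mathcal C_0+D_1$. By (A.4), this is a copula for small $\delta$, and $\|c_\delta-c_0\|_s=O(\delta)$. Since $D_1=N$ near the path, (A.2) vanishes identically. ∎

**Proof of Theorem 3.2.** The function $G_U$ is still strictly concave, so $p_\delta\ne p$, and (A.1) and (A.2) remain valid. Since $G_U''(0)=0$, we also have $\Phi_\delta''(0)=0$. Hence $N$ is $\delta w^3$ times a smooth function. Since $r=1$, the function $\Gamma(w)/w$ is smooth and positive on $[0,p'']$. Therefore
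$$D(w,v)=N(w,v)\Big[1-\Big\{1-\frac v{\Gamma(w)}\Big\}^2\{1-\omega(v/\kappa)\}\Big],$$
extended by zero for $w\ge p''$, is $\delta w$ times a smooth function of $(\delta,w,v)$. It vanishes on the boundary of the square, and all its derivatives are $O(\delta)$. The gradient of $N-D$ vanishes on the graph of $\Gamma$ because of the squared factor. It vanishes on the vertical segment because $v\ge3\kappa$ there. So (A.2) is zero. ∎

**Proof of Theorem 4.1.** We may assume $\epsilon<\min c_0$. It suffices to construct, for every small $\delta$, a function $D$ as above with
$$\|d\|_s\le\epsilon,\qquad\chi^2\lesssim\delta^{1/\rho}.\tag{A.5}$$
Indeed, let $\delta$ be a small multiple of $n^{-\rho}$, so that $n\chi^2\le1/2$. The Kullback–Leibler divergence between the laws of the two samples is then at most $1/2$. By Pinsker's inequality, so is their total variation distance. Under one of the two models, any estimator therefore errs by at least $(p-p_\delta)/2\asymp n^{-\rho}$ with probability at least $1/4$.

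*The case $r<1$.* For $w<p''$ let
$$Z(w,v)=1-\Big\{1-\frac v{\Gamma(w)}\Big\}^2\big[1-\omega\{v/\ell(w)\}\big],\qquad D=N\,Z\,\omega(w/\eta),$$
and let $D=0$ for $w\ge p''$. As $Z(w,0)=0$, the function $D$ vanishes on the boundary. As in the previous proof, $Z=1$ and $\nabla Z=0$ on the whole path.

Here $w^{1/r}\lesssim\ell(w)\le w$, and $Z=1$ for $v\ge2\ell(w)$. This gives $|\partial_w^i\partial_v^jZ|\lesssim w^{-2/r-i}\ell(w)^{2-j}$, and hence
$$|\nabla^jd|\lesssim\delta\,w^{1-2/r}\ell(w)^{1-j}.$$
The right side decreases in $w$, and $d=0$ for $w\le\eta$. Lemma A.1 with $\varrho=\ell(\eta)$ gives $\|d\|_s\lesssim\delta\eta^{-\sigma'}$. Here $\sigma'=(1+s)/r-1$ if $s\le1$, and $\sigma'=2/r+s-2$ if $s>1$.

On the path, the gradient of $N-D$ equals that of $N\{1-\omega(w/\eta)\}$. It is $O(\delta w)$ and vanishes for $w\ge2\eta$. By (A.3),
$$\chi^2\lesssim\delta^2(\eta^3+\eta^{2+1/r})\lesssim\delta^2\eta^3 .$$
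Take $\eta=M\delta^{1/\sigma'}$ with $M$ a large constant. Then (A.5) holds, because $2+3/\sigma'=1/\rho_1$.

*The case $r\ge1$.* Now $\sigma>0$. We add to $D_1$ a term that moves the discrepancy from the uncensored observations to the censored ones. Near zero, the inverse of $\Gamma$ is
$$W(v)=R\big[a\{G_C^{-1}(v)/\mu\}^r,\beta+\delta\big],$$
and $|W^{(j)}(v)|\lesssim v^{r-j}$. Let $\varphi$ be a fixed smooth function with $\varphi(w)=w$ for $w\le1/2$ and $\varphi(1)=0$. For small $\eta>0$ and $\eta'\ge0$, put
$$A(v)=(\partial_wN)\{W(v),v\}\,\{1-\omega(v/\eta)\}\,\omega(v/\eta'),\qquad D=D_1+A(v)\varphi(w),$$
with $A=0$ for $v\ge2\eta$. Then $|A^{(j)}(v)|\lesssim\delta v^{r-j}$, and $D$ vanishes on the boundary.

On the path, the gradient of $N-D$ is zero for $v\ge2\eta$. For $v<2\eta$ we have $w=W(v)\le1/2$, and
$$\partial_w(N-D)=\partial_wN\,\{1-\omega(v/\eta)\}\{1-\omega(v/\eta')\},$$
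$$\partial_v(N-D)=\partial_v\big[N\{1-\omega(v/\eta)\}\big]-A'(v)w=O(\delta v^{2r-1}).$$
The first expression is $O(\delta w)$ and vanishes for $v\ge2\eta'$. So (A.3) gives
$$\chi^2\lesssim\delta^2\{(\eta')^{3r}+\eta^{4r-1}\}.\tag{A.6}$$

Take $\eta=M\delta^{1/\sigma}$, so that $\|d_1\|_s\lesssim M^{-\sigma}$ by (A.4). The remaining part of the density is $d_2=A'(v)\varphi'(w)$, which satisfies $|\nabla^jd_2|\lesssim\delta v^{r-1-j}$. There are three possibilities.

1. Suppose that $r\ge1+s$. Take $\eta'=0$. Lemma A.1 with $\varrho=v$ gives $\|d_2\|_s\lesssim\delta$.

2. Suppose that $r<1+s$ and $r$ is an integer. Take $\eta'=0$. Now $(\partial_wN)\{W(v),v\}$ is $\delta v^r$ times a function that is smooth up to $v=0$. Hence $|\nabla^jd_2|\lesssim\delta\eta^{r-1-j}$. Lemma A.1 with $\varrho=\eta$ gives $\|d_2\|_s\lesssim\delta\eta^{r-1-s}\le\delta\eta^{-\sigma}$, since $1+s-r\le\sigma$.

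3. Suppose that $r<1+s$ and $r$ is not an integer. Take $\eta'=M\delta^{1/(1+s-r)}$. As $d_2=0$ for $v\le\eta'$, Lemma A.1 with $\varrho=v$ gives $\|d_2\|_s\lesssim\delta(\eta')^{r-1-s}=M^{r-1-s}$.

In each case $\|d\|_s\le\epsilon$ for large $M$ and small $\delta$. Since $1/\rho_1=2+(4r-1)/\sigma$, the term of (A.6) involving $\eta$ is of order $\delta^{1/\rho_1}$. The term involving $\eta'$ occurs only in case 3. It is of order $\delta^{1/\rho_2}$, because $1/\rho_2=2+3r/(1+s-r)$.

Finally, $\rho_2-\rho_1$ has the sign of $(4r-1)(1+s-r)-3r\sigma$. This equals $(r-1)(s-4r+1)$ for $s\ge1$, and $-(r-1)\{(3r-1)s+r-1\}$ for $s\le1$. So $\rho_2>\rho_1$ exactly when $r>1$ and $s>4r-1$, and (A.5) follows. ∎

### A.2 Identification and upper bound

Let $I_t=[t/2,t]$ and
$$|f|_t=\sup_{y\in I_t}\Big|\int_{t/2}^yf(z)\,\frac{dz}z\Big|,$$
so that $|f|_t\le\sup_{I_t}|f|$. A *power sum* is a finite linear combination of functions $y^e$.

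**Lemma A.2.** *Let $P_1,P_2$ be power sums with at most $q$ terms each and exponents in $[0,q]$. Suppose that the two sets of exponents are at distance at least $1/q$. Then $\sup_{I_t}|P_1|\lesssim|P_1+P_2|_t$, with a constant depending only on $q$.*

*Proof.* Substituting $y=te^z$, with $z\in[-\log2,0]$, removes the dependence on $t$. If the claim fails, there is a sequence of pairs with $\sup|P_1|+\sup|P_2|=1$ and $|P_1+P_2|_t\to0$. Each $P_i$ solves a linear differential equation in $z$ whose monic characteristic polynomial has the exponents of $P_i$ as its roots. Along a subsequence, these two polynomials have fixed degrees and converge to coprime limits.

Solutions depend continuously on coefficients and initial values. By compactness, the sup norm of a solution is uniformly equivalent to the norm of its initial values. So along a further subsequence, $P_1$ and $P_2$ converge uniformly to solutions of the limiting equations. The limits sum to zero and are not both zero. This is impossible, since equations with coprime characteristic polynomials have no common nonzero solution. ∎

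Fix $(k,m)$. We compare a model $\alpha\in\mathcal A$ having these shapes with a model $\tilde\alpha\in\mathcal A$, at a scale $t$ for which
$$|k-\tilde k|+|m-\tilde m|\le1/|\log t| .\tag{A.7}$$
Tildes refer to $\tilde\alpha$, and constants may depend on $k,m,K,s,L$. Put $x=ay^k$ and $\xi=\mu y^m$. By (A.7), on $I_t$ we have $\tilde x\asymp x\asymp t^k$ and $\tilde\xi\asymp\xi\asymp t^m$. Also $t^{\tilde\gamma_i}\asymp t^{\gamma_i}$. Define
$$e_T=\sup_{I_t}|x-\tilde x|,\qquad e_C=\sup_{I_t}|\xi-\tilde\xi|,\qquad e_\beta=t^{2k}|\beta-\tilde\beta|,\qquad\varepsilon_j=\sup_{y\le t}|H_j-\tilde H_j| .$$
Evaluating $\log(\tilde x/x)$ and $\log(\tilde\xi/\xi)$ at $t$ and $t/2$ gives
$$|k-\tilde k|\lesssim t^{-k}e_T,\qquad|a-\tilde a|\lesssim t^{-k}e_T|\log t|,\qquad|m-\tilde m|\lesssim t^{-m}e_C .\tag{A.8}$$

**Lemma A.3.** *Under (A.7), the following hold for all sufficiently small $t$.*

*(i) $e_T\lesssim\varepsilon_1+t^{\gamma_2}$ and $e_C\lesssim\varepsilon_0+t^{\gamma_2}$.*

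*(ii) If $r$ is not an integer, then $e_\beta\lesssim\varepsilon_1+t^{\gamma_2}$.*

*(iii) If $k\le m$, then $e_T+e_\beta\lesssim\varepsilon_0+\varepsilon_1+t^{\gamma_1}+t^m|m-\tilde m|\,\mathrm I(m\in\{k,2k\})$.*

*(iv) If $k>m$, then $e_\beta\lesssim\varepsilon_0+\varepsilon_1+t^{\gamma_1}$.*

*Proof.* Let $g_j(y)=yf_j(y)$, so that $|g_j-\tilde g_j|_t\le2\varepsilon_j$. Write $c$ as its Taylor polynomial of degree $\lceil s\rceil-1$ at the origin (zero if $s=0$) plus a remainder. The remainder is $O\{(w+z)^s\}$, and for $s>1$ its gradient is $O\{(w+z)^{s-1}\}$. We also expand $u$, $v$, $yu'$ and $yv'$ in powers of $x$ and $\xi$, to a fixed order high enough for the errors to be $O(t^{\gamma_1})$. Note that $\gamma_2\le\gamma_1\le\gamma_2+\bar\nu$. Corresponding exponents in the two models differ by $O(1/|\log t|)$, so distinct exponents stay separated for small $t$.

(i) By (2.1) and (2.2), on $I_t$,
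$$g_1=kx+2kb\beta x^2+P+O(t^{\gamma_2}).$$
Here $P$ is a power sum with exponents $ik+jm$, where $i\ge1$, $j\ge0$ and $(i,j)\notin\{(1,0),(2,0)\}$. Subtract the same expansion of $\tilde g_1$, and use Lemma A.2 to separate the exponents $k,\tilde k$ from the others. This yields
$$\sup_{I_t}|kx-\tilde k\tilde x|\lesssim\varepsilon_1+t^{\gamma_2}.$$
As in (A.8), the same bound follows for $t^k|k-\tilde k|$, and then for $e_T$. The bound for $e_C$ is obtained from $g_0$ in the same way.

(ii) An exponent of $P$ can equal $2k$ only if $i=1$ and $jm=k$. So if $r$ is not an integer, Lemma A.2 also separates $2k,2\tilde k$ from the other exponents. Hence
$$\sup_{I_t}|k\beta x^2-\tilde k\tilde\beta\tilde x^2|\lesssim\varepsilon_1+t^{\gamma_2}.$$
Since $|kx^2-\tilde k\tilde x^2|\lesssim t^ke_T$, the claim follows from (i).

(iii) If $s\le1$, then $|Q_0|\lesssim uv^{1+s}\asymp t^{\gamma_1}$. If $s>1$, the Taylor remainder contributes $O(uv^2u^{s-1})=O(t^{\gamma_1})$ to $Q_0$. A monomial $w^iz^j$ contributes a multiple of $u^{i+1}v^{j+1}$, and this multiple is zero for $j=0$. In both cases, $Q_0-\tilde Q_0$ is $O(t^{\gamma_1})$ plus a power sum with exponents at least $k+2m-o(1)$.

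Let $\Psi_C(z)=G_C(z)/\{zG_C'(z)\}$, which is smooth with $\Psi_C(0)=1$. Put $\psi=v/(yv')=\Psi_C(\xi)/m$. Subtracting the first identity in (3.1) for the two models gives
$$u-\tilde u+(\psi-\tilde\psi)g_0-(Q_0-\tilde Q_0)=F_Y-\tilde F_Y-\tilde\psi(g_0-\tilde g_0).\tag{A.9}$$
Both $\tilde\psi$ and $y\tilde\psi'$ are bounded on $I_t$. Integration by parts shows that the right side has $|\cdot|_t$ norm $O(\varepsilon_0+\varepsilon_1)$.

For the left side we use $\partial_xR=1+O(x)$, $\partial_\beta R=bx^2+O(x^3)$ and $g_0=m\xi\{1+O(t^k)\}$. These give
$$u-\tilde u+(\psi-\tilde\psi)g_0=(x-\tilde x)+b(\beta-\tilde\beta)x^2+\Big(1-\frac m{\tilde m}\Big)\xi+O(t^kS)+O(t^me_C),$$
where $S=e_T+e_\beta+t^m|m-\tilde m|$. By (i), $t^me_C\lesssim\varepsilon_0+t^{\gamma_1}$.

Suppose that $m\notin\{k,2k\}$. The groups of exponents $\{k,\tilde k\}$, $\{2k\}$ and $\{m\}$ are then separated from each other and from the exponents of $Q_0-\tilde Q_0$. Applying Lemma A.2 to each group gives
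$$S\lesssim\varepsilon_0+\varepsilon_1+t^{\gamma_1}+t^kS,$$
and the last term is absorbed for small $t$. If $m\in\{k,2k\}$, we treat the term in $\xi$ as an error of size $t^m|m-\tilde m|$ and apply the same argument to the first two groups.

(iv) By the symmetric argument, $Q_1-\tilde Q_1$ is $O(t^{\gamma_1})$ plus a power sum with exponents at least $2k+m-o(1)$. Now put $\psi=u/(yu')=\Psi_U(\beta x)/k$, where
$$\Psi_U(z)=G_U(z)/\{zG_U'(z)\}=1-bz+O(z^2).$$
As in (A.9), the second identity in (3.1) gives
$$\big|v-\tilde v+(\psi-\tilde\psi)g_1-(Q_1-\tilde Q_1)\big|_t\lesssim\varepsilon_0+\varepsilon_1 .$$
Change $k$, $\beta$ and $x$ in $\psi$ one at a time, and use $g_1=kx\{1+O(t^m)\}$. This gives
$$v-\tilde v+(\psi-\tilde\psi)g_1=(\xi-\tilde\xi)+\Big(1-\frac k{\tilde k}\Big)x-\frac{bk}{\tilde k}(\beta-\tilde\beta)x^2+O(t^mS')+O(t^ke_T),$$
where $S'=e_C+t^k|k-\tilde k|+e_\beta$. By (i), $t^ke_T\lesssim\varepsilon_1+t^{\gamma_1}$. Since $m<k<2k<2k+m$, Lemma A.2 gives $S'\lesssim\varepsilon_0+\varepsilon_1+t^{\gamma_1}+t^mS'$. The last term is again absorbed. ∎

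**Proof of Theorem 3.1(b).** Choose $K$ and $L$ so that $\mathcal A$ contains both models. They share $a,k,\mu,m$, and $\varepsilon_0=\varepsilon_1=0$. Parts (iii) and (iv) of Lemma A.3 give $|\beta-\tilde\beta|\lesssim t^{\gamma_1-2k}$ for all small $t$. The condition $s>1-1/r$ is equivalent to $\gamma_1>2k$, so $\beta=\tilde\beta$. ∎

**Proof of Theorem 4.2.** Let $\alpha$ be the true model. Apply the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on the binomial count $n\hat H_j(t)$. Together with the variance of this count, it gives
$$\mathrm E\sup_{y\le t}|\hat H_j(y)-H_j(y)|\lesssim\{H_j(t)/n\}^{1/2}.$$
Since $H_1(t)\lesssim t^k$ and $H_0(t)\lesssim t^m$, we have $\sup_\alpha\mathrm E_\alpha J_n(\alpha)=O(1)$. Almost surely no observation equals $t_1$ or $t_2$, so $J_n$ is continuous at $\alpha$ and $J_n(\hat\alpha)\le J_n(\alpha)+1$. It therefore suffices to bound the error deterministically on the event $J_n(\alpha)\le B$, for each fixed $B$ and large $n$. Write $\tilde\alpha=\hat\alpha$.

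We first check (A.7). The scale $t_0$ gives $\sup_{[0,\tau]}|H_j-\tilde H_j|\lesssim n^{-1/2}$. Let $\nu_*$ and $\nu^*$ be the smallest and largest shapes occurring in $K$. Uniformly over $\mathcal A$, we have $H_1(y)=ay^k\{1+O(y^{\nu_*})\}$. At $y=n^{-1/(4\nu^*)}$ and at $y/2$, we have $H_1\gtrsim n^{-1/4}$. So at both points $\tilde x/x=1+O(n^{-\theta})$, where $\theta=\nu_*/(4\nu^*)$. It follows that $|k-\tilde k|\lesssim n^{-\theta}$, and likewise $|m-\tilde m|\lesssim n^{-\theta}$.

Consequently $\tilde t_i/t_i\to1$, and (A.7) holds at $t=t_i/2$ for $i=1,2$. At these scales, the bounds on $J_n(\alpha)$ and $J_n(\tilde\alpha)$ give
$$\varepsilon_1\lesssim t_i^{k/2}n^{-1/2},\qquad\varepsilon_0\lesssim t_i^{m/2}n^{-1/2}.$$
At $t_1/2$ this implies $\varepsilon_0+\varepsilon_1\lesssim t_1^{\gamma_1}$. At $t_2/2$ it implies $\varepsilon_0\lesssim t_2^{\gamma_2}$ if $k\le m$, and $\varepsilon_1\lesssim t_2^{\gamma_2}$ if $k>m$. Substitution in the table of Section 4 shows that $t_1^{\gamma_1-2k}=n^{-\rho_1}$.

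*The case $k\le m$.* We show that the last term in Lemma A.3(iii) is $O(t_1^{\gamma_1})$ at $t=t_1/2$. Part (i) and (A.8), applied at $t_2/2$, give $|m-\tilde m|\lesssim t_2^{\gamma_2-m}$. If $m=k$, then $t_1=t_2$ and $\gamma_1=\gamma_2$, and the claim follows.

If $m=2k$, we need $|m-\tilde m|\lesssim n^{-\rho_1}$, and we have $|m-\tilde m|\lesssim n^{-(s+1)/(2s+4)}$. In this case $\rho_1=(2s+1)/(4s+5)$ for $s\le1$, and $\rho_1=(s+2)/(2s+7)$ for $s\ge1$. Cross-multiplication shows that $\rho_1\le(s+1)/(2s+4)$ in both ranges.

Hence $e_T+e_\beta\lesssim t_1^{\gamma_1}$, so $|\beta-\tilde\beta|\lesssim n^{-\rho_1}$. By (A.8),
$$|a-\tilde a|+|k-\tilde k|\lesssim t_1^{\gamma_1-k}\log n\lesssim n^{-\rho_1}.$$

*The case $k>m$.* Part (iv) at $t_1/2$ gives $|\beta-\tilde\beta|\lesssim n^{-\rho_1}$. If $r$ is not an integer, part (ii) at $t_2/2$ also gives $|\beta-\tilde\beta|\lesssim t_2^{\gamma_2-2k}=n^{-\rho_2}$. So $|\beta-\tilde\beta|\lesssim n^{-\rho}$. By part (i) at $t_2/2$ and (A.8),
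$$|a-\tilde a|+|k-\tilde k|\lesssim t_2^{\gamma_2-k}\log n=n^{-(1+s)/(2+2s+r)}\log n .$$
The exponent $(1+s)/(2+2s+r)$ exceeds $\rho_2$. It also exceeds $\rho_1$, because its reciprocal $2+r/(1+s)$ is smaller than $2+(4r-1)/\sigma$.

In both cases $(a,k,\beta)$ is estimated at rate $n^{-\rho}$. Finally, $R(ay^k,\beta)$ is Lipschitz in $(a,k,\beta)$ on compact sets, uniformly in $y\le\tau$. This gives the same rate for $F_T$ and for $p=F_T(\tau)$. ∎
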